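# Invariant Graphon Networks: A Short Proof of Expressivity and Universality

Claude

*Autonomous unpublished manuscript*

## Abstract

*Invariant Graphon Networks* (IWNs) carry higher-order graph neural networks over to limits of dense graphs. Herbst & Jegelka (2025) proved that IWNs of order $k$ uniformly approximate signal-weighted homomorphism densities of treewidth below $k$, that they are at least as expressive as the $k$-WL test, and that IWNs of unrestricted order are universal in $L^p$ distances. We give a short, self-contained proof of all three statements. It rests on one lemma: the uniform closure of the hidden features is an algebra that is stable under integrating out a variable. The proof needs no calculus of labeled graphs, no regularity lemma, and no homomorphism characterization of $k$-WL. That characterization follows as a corollary. The argument covers every continuous non-affine activation.

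## 1 Introduction

Graph neural networks (GNNs) are commonly compared by the graphs they distinguish and the functions they approximate. Distinguishing power is measured against the *Weisfeiler-Leman* ($k$-WL) hierarchy, or equivalently against homomorphism counts from patterns of bounded treewidth (Dvořák, 2010; Dell et al., 2018). For *Invariant Graph Networks* (Maron et al., 2019) on graphs of bounded size, both questions are well understood, largely through Stone-Weierstrass arguments (Keriven & Peyré, 2019; Azizian & Lelarge, 2021; Geerts & Reutter, 2022).

*Graphons* (Lovász, 2012) and *graphon-signals* (Levie, 2023) allow one to ask the same questions for all sizes at once. Grebík & Rocha (2022) and Böker (2023) developed the WL tests for graphons, and Cai & Wang (2022) studied limits of Invariant Graph Networks. More recently, Yao et al. (2026) treated universality in cut distance, a topology in which IWNs are generally discontinuous.

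Our starting point is Herbst & Jegelka (2025), cited below as HJ. They introduced IWNs and proved the expressivity theorem described in the abstract (HJ, Theorem 4.6 with Corollaries 4.7 and 4.8). Theirs is the only earlier proof we know of. It builds homomorphism densities from terms over tri-labeled graphs and simulates products by passing to the cosine activation and back. It reaches $k$-WL through an extension of Böker's homomorphism characterization. It reaches universality through a uniqueness theorem that depends on the weak regularity lemma.

**Contributions.** We regard a hidden feature as a single bounded function of both the input and a $k$-tuple of nodes, and take the uniform closure before constructing anything. In this closure, products and partial integrals are exact operations, so no approximation errors have to be followed through a network. The tools are classical and are credited where they appear. Our contribution is the shorter route:

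- We prove the full expressivity theorem of HJ from the textbook facts in Appendix A, using none of their results.
- We relax the hypothesis on the activation from Lipschitz and non-polynomial to continuous and non-affine, and allow every signal bound $r>0$.
- We obtain the homomorphism characterization of $k$-WL, which the earlier proof takes as an input, as a short corollary.

## 2 Background

We recall the definitions of HJ. Fix $r>0$ and write $[n]=\{1,\dots,n\}$. All cubes $[0,1]^n$ carry Lebesgue measure.

### 2.1 Graphon-Signals

**Distances.** A **graphon-signal** $w=(W,f)$ consists of a symmetric Borel function $W:[0,1]^2\to[0,1]$ and a Borel function $f:[0,1]\to[-r,r]$. They form the set $\mathcal{WS}_r$. The **cut norms** are
$$\|W\|_\square=\sup_{A,B}\Big|\int_{A\times B}W\Big|,\qquad \|f\|_\square=\sup_A\Big|\int_A f\Big|,$$
with $A,B$ measurable. For a function $U$ on $[0,1]^m$ and a measure preserving map $\varphi$ of $[0,1]$, let $U^\varphi(x)=U(\varphi(x_1),\dots,\varphi(x_m))$. For $p\in[1,\infty)$, set
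$$\delta_p\big((W,f),(V,g)\big)=\inf_\varphi\big(\|W-V^\varphi\|_p+\|f-g^\varphi\|_p\big).$$
The infimum runs over **relabelings**, the measure preserving maps that are invertible up to null sets. The cut distance $\delta_\square$ is defined in the same way from the cut norms. Relabelings form a group of isometries, so these are pseudometrics. Identifying points at cut distance zero gives the space $\widetilde{\mathcal{WS}}_r$.

**Sampling.** For $n\ge2$, let $\mathbb M_0^n=[0,1]^{\binom n2}\times[-r,r]^n$ be the space of weighted graphs with signals on $[n]$. A tuple $x\in[0,1]^n$ induces the element
$$c_0^n(w,x)=\big((W(x_i,x_j))_{i<j},\,(f(x_i))_i\big)\in\mathbb M_0^n .$$
Divide $[0,1]$ into consecutive intervals $D_1,\dots,D_n$ of equal length. For $a\in\mathbb M_0^n$, let $G(a)$ be the step graphon-signal with edge values $a_{ij}=a_{ji}$ on $D_i\times D_j$ for $i\ne j$, edge value $0$ on the diagonal blocks, and signal $a_i$ on $D_i$. The **weighted sample** of $w$ is $\mathbb H_n(w)=G(c_0^n(w,X))$, where $X$ is uniform on $[0,1]^n$.

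### 2.2 Homomorphism Densities and $k$-WL

For a loopless multigraph $F$ and $d\in\mathbb N_0^{V(F)}$, the **signal-weighted homomorphism density** is
$$t((F,d),w)=\int_{[0,1]^{V(F)}}\ \prod_{v\in V(F)}f(y_v)^{d_v}\prod_{\{u,v\}\in E(F)}W(y_u,y_v)\,dy. \tag{1}$$
A **tree decomposition** of $F$ assigns a *bag* $\beta(\tau)\subseteq V(F)$ to each node $\tau$ of a finite tree. Each edge must lie in some bag, and the nodes whose bags contain a given vertex must form a nonempty subtree. The **treewidth** of $F$ is at most $k-1$ if some tree decomposition has all bags of size at most $k$.

Fix $k\ge2$; we omit the superscript $k$ when it is clear. The (oblivious) **$k$-WL test** starts from the coloring $c_0$ and refines it by
$$\mathbb M_{s+1}=\mathbb M_s\times\mathcal P(\mathbb M_s)^k,\qquad c_{s+1}(w,x)=\big(c_s(w,x),\mu_1,\dots,\mu_k\big). \tag{2}$$
Here $\mathcal P$ denotes Borel probability measures with the weak topology, and $\mu_j$ is the law of $c_s(w,x)$ when $x_j$ is replaced by a uniform random point. Each $\mathbb M_s$ is compact and metrizable, and each $c_s(w,\cdot)$ is Borel (Appendix A).

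For uniform $X\in[0,1]^k$, let $\nu^k_{w,s}$ be the law of $c_s(w,X)$. The **$k$-WL distribution** $\nu_w^k$ is the joint law of all rounds, a measure on $\mathbb M_0\times\prod_{s\ge0}\mathcal P(\mathbb M_s)^k$ whose initial marginals are the $\nu^k_{w,s}$. The test distinguishes $w$ and $w'$ if $\nu_w^k\neq\nu_{w'}^k$.

### 2.3 Invariant Graphon Networks

Let $\mathsf{LE}_{k\to\ell}$ be the space of bounded linear operators $L^2[0,1]^k\to L^2[0,1]^\ell$ that commute with $U\mapsto U^\varphi$ for every measure preserving $\varphi$. An **IWN** with pointwise activation $\varrho$ applies a composition
$$\mathfrak T^{(S)}\circ\varrho\circ\dots\circ\varrho\circ\mathfrak T^{(1)}$$
to the two-channel input $(x,y)\mapsto(W(x,y),f(x))$. The layer $\mathfrak T^{(s)}$ is a matrix with entries in $\mathsf{LE}_{k_{s-1}\to k_s}$ plus a constant bias. Here $k_0=2$, $k_S=0$, and the output has one channel. The **order** of the network is $\max_{s\ge 1} k_s$.

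## 3 Sampling and Weak Isomorphism

We need only two facts about the graphon-signal space, and only for universality. Let $p\in[1,\infty)$.

**Lemma 3.1** (Weighted sampling). *For every $w\in\mathcal{WS}_r$, we have $\mathbb E\,\delta_p(\mathbb H_n(w),w)\to0$ as $n\to\infty$.*

For graphons and $p=1$ this is well known (Borgs et al., 2019, Theorem 2.14(a); Zhao, 2023, Lemma 4.9.4). Appendix B.1 gives a version of the usual argument, which sorts the sample and reduces to a dense class of functions.

**Lemma 3.2** (Weak isomorphism). *$\delta_\square(w,w')=0$ if and only if $\delta_p(w,w')=0$.*

Thus $\delta_p$ is a metric on $\widetilde{\mathcal{WS}}_r$, which is the only purpose of this lemma. HJ derive it by extending Theorem 8.13 of Lovász (2012) on optimal couplings. In Appendix B.2 we expand one inner product instead.

## 4 Expressivity of Invariant Graphon Networks

Throughout, $\varrho:\mathbb R\to\mathbb R$ is continuous and not affine, and $k\ge2$.

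### 4.1 The Algebra of Features

A **feature** is a bounded function $u:\mathcal{WS}_r\times[0,1]^k\to\mathbb R$ that is Borel in its second argument. All closures refer to the norm $\sup_{w,x}|u(w,x)|$. The **atoms** are the features $W(x_i,x_j)$ for $i\ne j$, and $f(x_i)$. For $J\subseteq[k]$, let $I_Ju$ be the feature obtained by integrating $u$ over the variables $x_j$, $j\in J$. Each $I_J$ is a contraction, $I_\varnothing$ is the identity, and $I_JI_{J'}=I_{J\cup J'}$.

**Definition 4.1** (Network features). Let $\mathcal V_0$ be the span of $1$ and the atoms, and let
$$\mathcal V_{L+1}=\operatorname{span}\big(\{1\}\cup\{I_J\,\varrho(u):u\in\mathcal V_L,\ J\subseteq[k]\}\big).$$
Set
$$\mathcal V=\bigcup_{L\ge1}\mathcal V_L,\qquad \mathcal A_k=\overline{\mathcal V},\qquad \mathfrak F_k=I_{[k]}\mathcal V .$$
Features that do not depend on $x$, such as those in $\mathfrak F_k$, are regarded as functions on $\mathcal{WS}_r$.

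Every element of $\mathfrak F_k$ is an IWN of order $k$. Indeed, the maps $U\mapsto U(x_i,x_j)$ for $i\neq j$ lie in $\mathsf{LE}_{2\to k}$, and the $I_J$ lie in $\mathsf{LE}_{k\to k}$, by Jensen's inequality and a change of variables. By induction, any finitely many elements of $\mathcal V_L$ are therefore the channels of one network with $L+1$ layers. The final integral $I_{[k]}$ is absorbed into the last layer. Layers made of partial averages appear, for finite tensors, in Hartford et al. (2018).

**Lemma 4.2** (Algebra of features). *$\mathcal A_k$ is an algebra that contains $1$ and the atoms. It is stable under every $I_J$ and under permutations of $x_1,\dots,x_k$. Its elements that do not depend on $x$ form exactly the set $\overline{\mathfrak F_k}$.*

See Appendix C.1 for the proof. A second difference of the smoothed activation gives squares, and squares give products. This device goes back to de Leeuw & Katznelson (1963). For its relatives in neural network approximation, see Leshno et al. (1993) and Kidger & Lyons (2020).

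**Proposition 4.3** (Functions of colors). *For every $s\ge0$ and $\psi\in C(\mathbb M_s)$, we have $\psi\circ c_s\in\mathcal A_k$. Consequently, $w\mapsto\int\psi\,d\nu^k_{w,s}$ belongs to $\overline{\mathfrak F_k}$.*

The proof (Appendix C.2) applies Stone-Weierstrass once per round. Grebík & Rocha (2022) and Böker (2023) use such an induction for homomorphism functions, and Böker et al. (2023) use it for message passing networks. HJ (Appendix F.2) remark, without proof, that Stone-Weierstrass on the color space should also apply to their networks.

### 4.2 The Expressivity Theorem

**Theorem 4.4** (Expressivity of IWNs). *Let $r>0$, and let $\varrho$ be continuous and not affine.*

1. *Let $k\ge2$, let $F$ be a multigraph of treewidth at most $k-1$, and let $d\in\mathbb N_0^{V(F)}$. For every $\varepsilon>0$ there is $\mathcal N\in\mathfrak F_k$ such that*
$$|t((F,d),w)-\mathcal N(w)|\le\varepsilon\qquad\text{for all }w\in\mathcal{WS}_r.$$
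2. *Let $k\ge 2$. If $k$-WL distinguishes $w$ and $w'$, then $\mathcal N(w)\ne\mathcal N(w')$ for some $\mathcal N\in\mathfrak F_k$.*
3. *For every $p\in[1,\infty)$ and every compact $K\subseteq(\widetilde{\mathcal{WS}}_r,\delta_p)$, the set $\bigcup_{k\ge2}\mathfrak F_k$ is dense in $C(K)$.*

Since $\mathfrak F_k$ consists of IWNs of order $k$, the three parts contain Theorem 4.6, Corollary 4.7 and Corollary 4.8 of HJ, respectively. Affine activations must be excluded, because for them $\mathfrak F_k$ contains only affine functions of $\int W$ and $\int f$.

The proof is in Appendix C.3. Part (1) removes the leaves of an arbitrary tree decomposition. This is standard variable elimination (Aji & McEliece, 2000), which Geerts & Reutter (2022) applied to GNNs on finite graphs. Part (2) is immediate from Proposition 4.3. For part (3), we separate $w$ from other inputs $z$ by the function $z\mapsto\mathbb E\,\delta_p(\mathbb H_n(z),w)$. This is a variant of the sampling proof that homomorphism densities determine a graphon (Zhao, 2023, § 4.9).

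The proofs of parts (2) and (3) do not involve homomorphism densities. We can therefore deduce Theorem 3.4 of HJ for $k\ge 2$, which for graphons is due to Böker (2023). See Appendix C.4.

**Corollary 4.5** (Characterizations of $k$-WL). *For $k\ge2$ and $w,w'\in\mathcal{WS}_r$, the following are equivalent:*

- (a) *$\nu_w^k=\nu_{w'}^k$;*
- (b) *$t((F,d),w)=t((F,d),w')$ for all multigraphs $F$ of treewidth at most $k-1$ and all $d$;*
- (c) *$\mathcal N(w)=\mathcal N(w')$ for all $\mathcal N\in\mathfrak F_k$.*

## 5 Conclusion

The expressivity of IWNs follows from the fact that limits of their features can be multiplied and partially integrated. The table shows what replaces each step of the earlier proof.

| Step | Herbst & Jegelka (2025) | This paper |
|---|---|---|
| Products | Identity lemma, two changes of activation by universal approximation, a cosine expansion, error estimates (App. E.6) | A second difference and polarization |
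| Treewidth | Tri-labeled graphs, their terms and operators, nice tree decompositions (App. D.1) | Removing a leaf |
| $k$-WL | Realizing functions and the homomorphism characterization, with key steps referred to Böker (App. D) | One induction over rounds |
| Separating points | Moments, and a sampling lemma based on weak regularity (App. C.3) | Sorting a weighted sample |
| Distance zero | Attainment of the infimum via couplings (App. C.2) | One inner product |

Like the earlier proof, ours gives no rate of approximation. Bounding the order needed for a given accuracy on a given compact set would be a natural next step.

# Appendices

## A Extended Background

Beyond calculus and basic integration theory, we use the following textbook facts. Let $M$ be a compact metrizable space.

- **Stone-Weierstrass.** A subalgebra of $C(M)$ that contains $1$ and separates points is dense.
- **Spaces of measures.** $\mathcal P(M)$ is compact and metrizable. The maps $\mu\mapsto\int\psi\,d\mu$, for $\psi\in C(M)$, are continuous, separate its points, and generate its Borel $\sigma$-algebra. With Fubini's theorem, this shows inductively that the colorings in (2) are Borel.
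- **Products.** A probability measure on a countable product is determined by its finite-dimensional marginals.
- **Density.** For $p<\infty$, both the continuous functions and the linear combinations of indicators of boxes are dense in $L^p[0,1]^m$.
- **Bounded convergence.** For uniformly bounded functions on a probability space and $p<\infty$, convergence in $L^p$ is equivalent to convergence in measure.
- **Glivenko-Cantelli.** The empirical distribution functions of independent uniform points in $[0,1]$ converge uniformly to the identity, almost surely.

## B Sampling and Weak Isomorphism

### B.1 Proof of Lemma 3.1

Let $X_1,X_2,\dots$ be independent uniform points, defined on a probability space $\Omega$. For $y\in D_i$, let $Q_n(y)$ be the $i$-th smallest of $X_1,\dots,X_n$. Almost surely, the empirical distribution function takes the value $i/n$ at $Q_n(y)$. Since $|y-i/n|\le1/n$, Glivenko-Cantelli gives $\sup_y|Q_n(y)-y|\to0$ almost surely.

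For $m\in\{1,2\}$ and $U\in L^p[0,1]^m$, set
$$R_nU(y)=U\big(Q_n(y_1),\dots,Q_n(y_m)\big)$$
if $y_1,\dots,y_m$ lie in distinct intervals $D_i$, and $R_nU(y)=0$ otherwise. A sum over all tuples of distinct indices is unchanged by sorting, so
$$\mathbb E\|R_nU\|_p^p=\frac1{n^m}\sum_{i_1,\dots,i_m\text{ distinct}}\mathbb E\,|U(X_{i_1},\dots,X_{i_m})|^p\le\|U\|_p^p .$$
Thus $R_n:L^p[0,1]^m\to L^p(\Omega\times[0,1]^m)$ is a linear contraction.

If $U$ is continuous, then $R_nU\to U$ almost everywhere and boundedly, hence in $L^p(\Omega\times[0,1]^m)$. By density and the contraction bound, this $L^p$ convergence holds for every $U$. Finally, $(R_nW,R_nf)$ arises from $\mathbb H_n(w)$ by permuting the intervals $D_i$. Therefore
$$\mathbb E\,\delta_p(\mathbb H_n(w),w)\le\mathbb E\|R_nW-W\|_p+\mathbb E\|R_nf-f\|_p\to0.\qquad\blacksquare$$

### B.2 Proof of Lemma 3.2

One direction follows from $\delta_\square\le\delta_p$. For the other, we use a standard observation: if uniformly bounded functions $U_n$ tend to $0$ in cut norm, then $\langle U_n,Z\rangle\to0$ for every $Z\in L^1$. This holds by definition when $Z$ is the indicator of a box, and in general by density.

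Let $w=(W,f)$ and $w'=(V,g)$. Choose relabelings $\varphi_n$ with $\|W-V^{\varphi_n}\|_\square+\|f-g^{\varphi_n}\|_\square\to0$. Relabelings preserve inner products and cut norms, so the observation gives
$$\|W-V^{\varphi_n}\|_2^2=\langle W-V^{\varphi_n},W\rangle-\langle W^{\varphi_n^{-1}}-V,V\rangle\to0 .$$
In the same way, $\|f-g^{\varphi_n}\|_2\to0$. By boundedness, both limits also hold in $L^p$. $\blacksquare$

## C Expressivity of Invariant Graphon Networks

### C.1 Proof of Lemma 4.2

**Squares.** Let $\mathcal R$ be the closure, under locally uniform convergence, of the span of the functions $\xi\mapsto\varrho(a\xi+b)$ with $a,b\in\mathbb R$. This vector space is stable under affine substitutions. By Riemann sums, it contains $\sigma=\varrho*\eta$ for every smooth compactly supported $\eta$.

Some such $\sigma$ is not affine, since $\varrho$ is a pointwise limit of them. Choose $b$ with $\sigma''(b)\ne0$. By Taylor's theorem,
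$$\frac{\sigma(b+h\xi)-2\sigma(b)+\sigma(b-h\xi)}{h^2\,\sigma''(b)}\ \longrightarrow\ \xi^2\qquad(h\to0)$$
locally uniformly. Hence $\xi^2\in\mathcal R$.

**Products.** If $u\in\mathcal V_L$, then every $\varrho(au+b)$ lies in $\mathcal V_{L+1}$. Since $u$ is bounded and $\xi^2\in\mathcal R$, we get $u^2\in\overline{\mathcal V_{L+1}}$. By continuity of squaring, the same holds for $u\in\overline{\mathcal V_L}$. The identity $4uv=(u+v)^2-(u-v)^2$ now gives
$$u,v\in\overline{\mathcal V_L}\quad\Longrightarrow\quad uv\in\overline{\mathcal V_{L+1}} .$$
Taking $v=1$ shows that the spaces $\overline{\mathcal V_L}$ increase with $L$. Their union is therefore an algebra containing $\mathcal V_0$, and so is its closure $\mathcal A_k$.

**Stability.** By Definition 4.1, the maps $I_J$ and the permutations of variables preserve $\mathcal V$. They are contractions, so they preserve $\mathcal A_k$. In particular, $\overline{\mathfrak F_k}\subseteq\mathcal A_k$. Conversely, if $u\in\mathcal A_k$ does not depend on $x$, then $u=I_{[k]}u\in\overline{I_{[k]}\mathcal V}=\overline{\mathfrak F_k}$. $\blacksquare$

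### C.2 Proof of Proposition 4.3

By Lemma 4.2, the set
$$B_s=\{\psi\in C(\mathbb M_s):\psi\circ c_s\in\mathcal A_k\}$$
is a closed subalgebra containing $1$. By Stone-Weierstrass, it equals $C(\mathbb M_s)$ as soon as it separates points. For $s=0$ it does, since the coordinates of $c_0$ are the atoms.

Suppose that $B_s=C(\mathbb M_s)$. The functions
$$(\alpha,\mu_1,\dots,\mu_k)\mapsto\psi(\alpha)\qquad\text{and}\qquad(\alpha,\mu_1,\dots,\mu_k)\mapsto\int\psi\,d\mu_j,$$
for $\psi\in C(\mathbb M_s)$ and $j\in[k]$, are continuous and separate the points of $\mathbb M_{s+1}$. By (2), their compositions with $c_{s+1}$ are $\psi\circ c_s$ and $I_{\{j\}}(\psi\circ c_s)$. Both lie in $\mathcal A_k$, so $B_{s+1}$ separates points. This completes the induction.

The second assertion follows from Lemma 4.2, because $\int\psi\,d\nu^k_{w,s}=I_{[k]}(\psi\circ c_s)(w)$. $\blacksquare$

### C.3 Proof of Theorem 4.4

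**Part (1).** Call a function of $w$ and at most $k$ variables $y_v$ *admissible* if it lies in $\mathcal A_k$ once these variables are renamed as distinct members of $x_1,\dots,x_k$. By Lemma 4.2, the choice of names does not matter. By the same lemma, admissibility is preserved by integrating out variables, and by products that involve at most $k$ variables in total.

Take a tree decomposition of $F$ with bags of size at most $k$. Assign each factor in (1) to one bag containing its vertices, and let $h_\tau$ be the product of the factors assigned to $\tau$. Then $h_\tau$ is an admissible function of the variables in $\beta(\tau)$, and
$$t((F,d),\cdot)=\int\prod_\tau h_\tau .$$

Let $\tau$ be a leaf with neighbor $\tau'$. The variables in $\beta(\tau)\setminus\beta(\tau')$ occur in no other bag. Integrate them out of $h_\tau$, multiply $h_{\tau'}$ by the result, and delete $\tau$. The total integral is unchanged by Fubini's theorem, and the new $h_{\tau'}$ is an admissible function of the variables in $\beta(\tau')$.

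Repeat until one bag remains, and then integrate out its variables. This shows that $t((F,d),\cdot)\in\mathcal A_k$. It does not depend on $x$, so it lies in $\overline{\mathfrak F_k}$.

**Part (2).** Suppose that all functions in $\mathfrak F_k$ agree at $w$ and $w'$. Then so do all functions in $\overline{\mathfrak F_k}$. Proposition 4.3 gives $\nu^k_{w,s}=\nu^k_{w',s}$ for every $s$, and hence $\nu_w^k=\nu_{w'}^k$.

**Part (3).** We first check that the networks are $\delta_p$-continuous. They are invariant under relabelings, and $L^p$ and $L^2$ convergence agree on $\mathcal{WS}_r$, so continuity in $L^2$ suffices. The linear layers are $L^2$-continuous by definition. In a network from $\mathfrak F_k$, the activation acts on uniformly bounded functions and preserves their convergence in measure, so it is $L^2$-continuous too. (For Lipschitz $\varrho$, as in HJ, the activation is $L^2$-continuous in every IWN.) By Lemma 3.2, the networks and their uniform limits thus define continuous functions on $K$.

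Ignoring the variable $x_{k+1}$ shows that $\mathfrak F_k\subseteq\mathfrak F_{k+1}$. By Lemma 4.2, $\bigcup_k\overline{\mathfrak F_k}$ is therefore an algebra containing $1$. By Stone-Weierstrass, it remains to separate two points $w,w'$ with $\delta_p(w,w')>0$.

The function $\psi(a)=\delta_p(G(a),w)$ is continuous on $\mathbb M_0^n$, since $|\psi(a)-\psi(a')|\le2\|a-a'\|_\infty$. Proposition 4.3, with $k=n$ and $s=0$, shows that
$$\Phi_n(z)=\int\psi\,d\nu^n_{z,0}=\mathbb E\,\delta_p(\mathbb H_n(z),w)$$
belongs to $\overline{\mathfrak F_n}$. By Lemma 3.1 and the triangle inequality, $\Phi_n(w)\to0$ and $\Phi_n(w')\to\delta_p(w',w)>0$. So $\Phi_n$ separates $w$ from $w'$ for large $n$. $\blacksquare$

### C.4 Proof of Corollary 4.5

By Theorem 4.4, (c) implies (a) and (b).

For the converses, let $\mathcal B$ be any algebra of features that contains $1$ and the atoms and is stable under each $I_{\{j\}}$. Its closure has the same properties. The closure is also stable under $\varrho$, which is a uniform limit of polynomials on every bounded interval. Hence $\mathcal V\subseteq\overline{\mathcal B}$. Condition (c) therefore holds whenever all functions in $I_{[k]}\mathcal B$ agree at $w$ and $w'$. We apply this to two choices of $\mathcal B$.

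**(a) ⇒ (c).** Let $\mathcal B$ consist of all $\psi\circ c_s$ with $s\ge0$ and $\psi\in C(\mathbb M_s)$. As seen in Appendix C.2, both $\psi\circ c_s$ and $I_{\{j\}}(\psi\circ c_s)$ are continuous functions of $c_{s+1}$. So $\mathcal B$ has the required properties. The functions in $I_{[k]}\mathcal B$ are integrals against marginals of the $k$-WL distribution, and they agree by (a).

**(b) ⇒ (c).** Consider patterns $(F,d)$ with $[k]\subseteq V(F)$ that have a tree decomposition with bags of size at most $k$, including a *root bag* equal to $[k]$. Each defines a feature: in (1), set $y_j=x_j$ for $j\in[k]$ and integrate only over the other variables. Let $\mathcal B$ be the span of these features.

This span contains $1$ and the atoms. To multiply two such features, glue their patterns along $[k]$, adding exponents and edge multiplicities, and join the two root bags by a tree edge. To apply $I_{\{j\}}$, give the vertex $j$ a new name, add a new isolated vertex $j$ with exponent $0$, and attach a new root bag $[k]$ to the old one. So $\mathcal B$ has the required properties. The functions in $I_{[k]}\mathcal B$ are linear combinations of densities of treewidth at most $k-1$, and they agree by (b). $\blacksquare$
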